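# Correct What We Shift: Minimax-Optimal Encoder Updates For Context-Based Offline Meta Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-based offline meta reinforcement learning (COMRL) trains a context encoder and a policy in turns. Zhang et al. (2025) showed that a round of training does not lower the return if the policy step gains $\epsilon$, the task representation shifts by less than a constant multiple of $\epsilon$, and the encoder receives order $\epsilon^{-2}$ samples. We strengthen this guarantee and determine its optimal form. Under their hypotheses, the restriction on the shift can be dropped and fewer samples suffice. We then add a proximal correction of the representation, driven by a task classifier and a transition model fitted on the same samples. The return lost after this correction is at most the *product* of the representation error and the error of these two heads. Under coverage and realizability, order $\epsilon^{-1}$ samples therefore suffice, however large the shift. Finally, we prove a lower bound for all encoder update rules. It matches our upper bound up to a universal constant, including the dependence on horizon, coverage, class sizes and confidence.

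## 1 Introduction

Offline meta reinforcement learning uses data logged on several tasks to learn a policy that adapts without further exploration. Context-based methods (Li et al., 2021; Yuan & Lu, 2022; Li et al., 2024) do so with two components. An encoder turns a context into a representation $Z$ of the task $M$ and is trained on a surrogate of $I(Z;M)$. A policy reads the representation and is trained by offline RL. The two are updated in turns, so each encoder step changes the input on which the policy relies.

Zhang et al. (2025) called this effect *task representation shift* and gave a condition under which a round of training is monotone. Let $\epsilon$ be the gain of the policy step, $\beta$ the shift, and $\Lambda$ the sensitivity of the return to the representation. Their theorem requires $\beta<\epsilon/\Lambda$ and order $\Lambda^2A/(\epsilon-\Lambda\beta)^2$ samples, where $A$ measures how hard the encoder is to learn. Both requirements become severe when the gains are small.

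The exponent 2 comes from treating every error in the representation as harmful. Yet a task classifier and a transition model, of the kind already used to train encoders, indicate which errors are harmful. We move the representation a short distance in the direction that these two heads favor. The remaining loss is a product of two errors of order $k^{-1/2}$, so it has order $1/k$ with $k$ samples.

Our main result (Theorem 4.9) is that monotonic improvement is guaranteed from

$$
k^*(\epsilon)=\min\left\{\frac{\Lambda^2A}{\epsilon^2},\ \frac{2\Lambda\sqrt{AD}}{\epsilon},\ \frac{\Gamma^2D}{\epsilon^2}\right\}\tag{1}
$$

samples. Here $D$ is the statistical complexity of the heads and $\Gamma$ is the range of the return. No term involves the shift.

- The first term needs only a subset of the earlier hypotheses and is always below the earlier sample size.
- The second term improves the rate from $\epsilon^{-2}$ to $\epsilon^{-1}$. It uses the correction, coverage and realizability.
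- The third term uses the same ingredients but assumes nothing about the accuracy of the encoder.

Section 5 shows that no update rule improves on (1) by more than a universal constant.

## 2 Related Works

**Context-Based Offline Meta RL.** Li et al. (2024) interpret the common encoder losses as bounds on $I(Z;M)$. The closest work to ours is Zhang et al. (2025), whose problem and notion of policy gain we adopt. Among later analyses, Nakhaei et al. (2026) bound the value error by a sum of abstraction, model and task inference errors, and Qian et al. (2026) study invariance to the behavior policy. Xu et al. (2026) bound the regret under dynamics shift through the smoothness of the encoder. We know of no earlier $\epsilon^{-1}$ guarantee, and no lower bound, for monotone encoder updates.

**Performance Improvement Guarantee.** Our comparison of two policies is a form of the performance difference argument (Kakade & Langford, 2002). The usual simulation bound is essentially tight for small errors (Lobel & Parr, 2024). However, a model can predict *differences* of returns better than returns, an idea present in Petrik et al. (2016), Luo et al. (2019) and Ariq & Ahmad (2026). To obtain the right horizon dependence we use subadditivity of the Hellinger distance (Foster et al., 2024), with a variance argument like that of Wang et al. (2024).

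**Products Of Errors.** Remainders that multiply two estimation errors are familiar from debiased estimation (Chernozhukov et al., 2018). Bibaut et al. (2026) obtain such a remainder in a root-$N$ regret bound for policy learning. Offsetting regret by a squared error underlies the coefficients of Foster et al. (2021) and Mao & Zhang (2024). The proximal map is due to Moreau (1965), and searching over the latent input of a policy appears in Yu et al. (2019). Our contribution is to show that a proximal search makes the *entire* cost of an encoder update a product, and that the resulting sample size is optimal.

## 3 Preliminaries

### 3.1 Problem Statement

Tasks $m$ range over a countable set. They share standard Borel state and action spaces, a known initial distribution, and a discount factor $\gamma\in[0,1)$. Task $m$ has a kernel $P_m(dr,ds'\mid s,a)$ with $|r|\le R_{\max}$. The return is $\mathbb E\sum_{t\ge0}\gamma^tr_t$, and $H=1/(1-\gamma)$.

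A task and a context $(m,x)$ are drawn from a fixed joint law with posterior $b(m\mid x)$. A *sample* is a tuple $(m,x,s,a,r,s')$. Given $m$, the pair $(s,a)$ follows the data distribution $\mu_m$, and $(r,s')\sim P_m(\cdot\mid s,a)$. An encoder update receives $k$ i.i.d. samples.

We write $\mathrm{TV}$ for total variation and $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. By Cauchy–Schwarz, $\|p-p'\|_1\le2h(p,p')$.

### 3.2 Context-based OMRL

An encoder is a measurable map $q$ from contexts to a compact metric space $\mathcal U$, whose distance we write as $|u-u'|$. In Zhang et al. (2025), $\mathcal U$ is the simplex over a finite set $Z$ with the $\ell_1$ distance, and $q(x)=Z(\cdot\mid x;\phi)$. Compact sets of continuous embeddings are also allowed here.

Let $V_m(\theta,u)$ be the return of $\pi(\cdot\mid s,u;\theta)$ in task $m$, and put

$$
J(\theta,q)=\mathbb E_{m,x}V_m(\theta,q(x)),\qquad \|q-q'\|=\big(\mathbb E_x|q(x)-q'(x)|^2\big)^{1/2}.
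$$

Zhang et al. (2025, Section 3.2) postulate an encoder that is optimal for each policy parameter. We formalize this standing assumption as follows.

**Assumption 3.1.** There is an encoder $q^*$ with $J(\theta,q)\le J^*(\theta):=J(\theta,q^*)$ for all $\theta$ and $q$.

A round starts from $(\theta_1,q_1)$. The encoder step proposes $q_2$ and the policy step produces $\theta_2$. The gain of the policy step is $\epsilon^*_{12}=J^*(\theta_2)-J^*(\theta_1)$. With $L_z$ as in Assumption 4.1 below, set

$$
\Lambda=2R_{\max}L_zH^2,\qquad \Gamma=2R_{\max}H .
$$

**Theorem 3.2 (Zhang et al., 2025, Theorem 4.10).** *Suppose that Assumption 4.1 holds, together with:*

- *(S1) the shift $|q_2(x)-q_1(x)|$ is at most $\beta$, where $\Lambda\beta<\epsilon^*_{12}$;*
- *(S2) $\mathcal U$ is the simplex over a finite set $Z$ with $|Z|\ge2$;*
- *(S3) $|q_2(x)-\tilde q(x)|^2\le\alpha/k$, where $\tilde q(x)$ is the empirical law of $k$ i.i.d. draws from $q^*(x)$.*

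*Then $J(\theta_2,q_2)\ge J(\theta_1,q_1)$ with probability at least $1-\xi$ once*

$$
k\ge k_0:=\frac{4\Lambda^2}{(\epsilon^*_{12}-\Lambda\beta)^2}\left(\sqrt{2\log\frac{2^{|Z|}-2}{\xi}}+\sqrt\alpha\right)^2 .
$$

## 4 Methods

We keep the Lipschitz condition, in the form in which the proof of Theorem 3.2 uses it.

**Assumption 4.1.** For all $\theta,s,u,u'$, $\ \mathrm{TV}\big(\pi(\cdot\mid s,u;\theta),\pi(\cdot\mid s,u';\theta)\big)\le L_z|u-u'|$.

Fix $\xi\in(0,1)$. All proofs are in Appendix 8.2.

### 4.1 A First-Order Perspective Towards Prior Works

We replace (S2) and (S3) by one of their consequences.

**Assumption 4.2.** For a constant $A>0$, the proposal satisfies $\|q_2-q^*\|^2\le A/k$ with probability at least $1-\xi$.

**Lemma 4.3.** *Conditions (S2) and (S3) imply Assumption 4.2 with*

$$
A=\left(\sqrt{2\log\frac{e(2^{|Z|}-2)}{\xi}}+\sqrt\alpha\right)^2 .
$$

The earlier proof applies concentration at one fixed context. The extra factor $e$ pays for averaging over all contexts, with arbitrary dependence between them.

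**Corollary 4.4 (Performance difference without a shift term).** *Under Assumptions 3.1 and 4.1,*

$$
J(\theta_2,q_2)-J(\theta_1,q_1)\ge\epsilon^*_{12}-\Lambda\|q_2-q^*\| .
$$

The shift disappears because the old encoder cannot outperform the optimal one, a fact that the earlier proof does not use. The loss is still linear in the encoder error, so this observation alone leaves the rate at $\epsilon^{-2}$.

### 4.2 Monotonic Performance Improvement With A Corrected Representation

Let $\hat b(m\mid x)$ be a task classifier, and let $\hat P=(\hat P_m)_m$ be a model with rewards in $[-R_{\max},R_{\max}]$. Write $\hat V_m(\theta,u)$ for the return under $\hat P_m$.

**Definition 4.5 (Proximal correction).** For $0\le\lambda<\infty$, let

$$
q^\lambda(x)\in\arg\max_{u\in\mathcal U}\Big\{\sum_m\hat b(m\mid x)\,\hat V_m(\theta_2,u)-\lambda|u-q_2(x)|^2\Big\},\tag{2}
$$

and let $q^\infty=q_2$.

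The objective is continuous in $u$ by Lemma 8.2(i) and measurable in $x$, so a measurable maximizer exists. To make the model informative we use a standard concentrability condition (Chen & Jiang, 2019).

**Assumption 4.6.** In every task $m$, under every Markov policy (stationary or not) and at every time $t$, the law of $(s_t,a_t)$ is at most $C\mu_m$.

Put $h_m^2=\mathbb E_{(s,a)\sim\mu_m}h^2\big(P_m(\cdot\mid s,a),\hat P_m(\cdot\mid s,a)\big)$. We measure the error of the heads by

$$
\tau=\big(\mathbb E_x\|b(\cdot\mid x)-\hat b(\cdot\mid x)\|_1^2\big)^{1/2}+6\big(2HC\,\mathbb E_mh_m^2\big)^{1/2}.
$$

**Theorem 4.7 (Product return bound).** *Let Assumptions 4.1 and 4.6 hold. For any heads, any $\theta_2$ and $q_2$, any reference encoder $q^\circ$, and $0<\lambda<\infty$,*

$$
J(\theta_2,q^\circ)-J(\theta_2,q^\lambda)\le\lambda\rho^2+\Lambda\tau\rho+\frac{\Lambda^2\tau^2}{4\lambda},\qquad\rho=\|q_2-q^\circ\|.\tag{3}
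$$

*For $\lambda=0$ the left side is at most $\Gamma\tau$.*

At $\lambda=\Lambda\tau/(2\rho)$, the right side of (3) equals $2\Lambda\tau\rho$, compared with $\Lambda\rho$ without the correction. No smoothness, concavity or margin condition on the return is needed.

It remains to learn the heads.

**Assumption 4.8.** We are given a class of at most $n_B$ classifiers that contains $b$, and a class of at most $n_P$ models that contains $P=(P_m)_m$, where $n_B,n_P\ge2$.

We fit both heads by maximum likelihood on the $k$ samples. For $\hat b$ this is the cross-entropy objective. For $\hat P$ it is the reconstruction objective conditioned on the task label. Define

$$
D=\Big(\sqrt{8\log(2n_B/\xi)}+12\sqrt{HC\log(2n_P/\xi)}\Big)^2 .
$$

**Theorem 4.9 (Monotonic performance improvement guarantee).** *Let Assumptions 3.1 and 4.1 hold, and let $\epsilon>0$. In each case below, with the stated probability,*

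$$
J(\theta_2,q^\lambda)\ge J(\theta_1,q_1)
$$

*holds simultaneously for all $q_1$ and all $\theta_1,\theta_2$ with $\epsilon^*_{12}\ge\epsilon$.*

| Case | Further assumptions | $\lambda$ | Samples | Probability |
|---|---|---|---|---|
| (a) | 4.2 | $\infty$ | $k\ge\Lambda^2A/\epsilon^2$ | $\ge1-\xi$ |
| (b) | 4.2, 4.6, 4.8 | $\frac\Lambda2\sqrt{D/A}$ | $k\ge2\Lambda\sqrt{AD}/\epsilon$ | $\ge1-2\xi$ |
| (c) | 4.6, 4.8 | $0$ | $k\ge\Gamma^2D/\epsilon^2$ | $\ge1-\xi$ |

To compare with Theorem 3.2, take $\epsilon=\epsilon^*_{12}$ and $A$ from Lemma 4.3. Since $\log(ey)\le2.45\log y$ for $y\ge2$, the threshold in (a) is at most

$$
0.62\,(1-\Lambda\beta/\epsilon)^2\,k_0 .
$$

It also remains valid when $\Lambda\beta\ge\epsilon$, where Theorem 3.2 gives nothing. Case (b) multiplies this threshold by $2\epsilon\sqrt{D/A}/\Lambda$, which tends to zero with $\epsilon$. The count $k$ includes all samples used for the heads. Since the guarantee is uniform, $\theta_2$ may be trained on those samples too.

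**Algorithm 1: One round with a corrected representation**

1. Draw $k$ samples and obtain $q_2$ from an encoder objective.
2. Fit $\hat b$ and $\hat P$ on the same samples.
3. Obtain $\theta_2$ from an offline RL algorithm.
4. Given a context $x$, compute $q^\lambda(x)$ from (2) and act with $\pi(\cdot\mid s,q^\lambda(x);\theta_2)$.

### 4.3 Practical Implementation

The constants $A$ and $D$ need not be known to run the correction. On the event of case (b), inequality (3) bounds the loss for *any* fixed $\lambda\in(0,\infty)$ by

$$
\frac1k\Big(\lambda A+\Lambda\sqrt{AD}+\frac{\Lambda^2D}{4\lambda}\Big).
$$

Tuning $\lambda$ therefore affects the constant but not the rate. Problem (2) is solved once per context, over the representation only, and needs no interaction with the environment. Solving it to within $\delta$ adds at most $\delta$ to the loss.

## 5 Optimality

### 5.1 Environment Settings

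The hard problems are built from MDPs $\mathsf M_\omega$, $\omega\in[-1,1]$, which use the leaking states of Azar et al. (2013). Let $\gamma\ge1/2$. There are four states $s_0,y_+,y_-,\bot$ and three actions: wait, $+$ and $-$.

- The initial state $s_0$ pays nothing. Waiting stays there, and action $\pm$ leads to $y_\pm$.
- State $y_\pm$ pays $R_{\max}$. Under any action it moves to $\bot$ with probability $(1-\gamma)(1\mp\omega)$, and otherwise stays.
- State $\bot$ is absorbing and pays nothing.

The sign of $\omega$ determines the better exit, and the representation must convey this sign to the policy.

### 5.2 Main Results

An *update rule* is any map, possibly randomized, from the $k$ samples to an encoder $q$ that is deployed with $\theta_2$. It may depend on the policies, the two classes, $q_1$, $q_2$ and all constants.

**Theorem 5.1 (Lower bound).** *There is a universal constant $c>0$ with the following property. Let*

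$$
\gamma\in[\tfrac12,1),\quad R_{\max}>0,\quad L_z\ge1-\gamma,\quad C\ge12,\quad \xi\le\tfrac1{16},\quad A>0,\quad n_B,n_P\ge2,
$$

*and let $0<\epsilon\le c\Gamma$ and $1\le k\le c\,k^*(\epsilon)$. Then there is a finite family of problems satisfying Assumptions 3.1, 4.1, 4.2, 4.6 and 4.8. They share the two classes, the encoders $q_1=q_2$, and two policies with $\epsilon^*_{12}=\epsilon$. For every update rule, one of these problems has*

$$
\Pr\big(J(\theta_2,q)<J(\theta_1,q_1)\big)>2\xi .
$$

Thus (1) is the minimax sample size in this range of parameters, up to a universal constant. For large $C$ the first term of (1) is the smallest. Hence the rate $\epsilon^{-2}$ cannot be improved under Assumptions 3.1, 4.1 and 4.2 alone, and some further condition on the data is necessary for case (b).

## 6 Discussion

### 6.1 Can Plain Cross-Entropy Training Achieve The Fast Rate?

Like (S3), Assumption 4.2 postulates that the encoder is accurate. When the optimal representation is a known function of the task posterior, accuracy can be proved instead.

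**Corollary 6.1.** *Let Assumptions 3.1 and 4.1 hold, and let the classifier class contain $b$. Suppose $q^*(x)=T(b(\cdot\mid x))$, where $T$ is an $L_T$-Lipschitz map from distributions on tasks, with the $\ell_1$ distance, to $\mathcal U$. Put $q_2(x)=T(\hat b(\cdot\mid x))$.*

*(i) Assumption 4.2 holds with $A=8L_T^2\log(n_B/\xi)$.*

*(ii) Suppose also that $T(v)$ maximizes $u\mapsto\sum_mv(m)V_m(\theta_2,u)$ for every distribution $v$. If $\epsilon^*_{12}\ge\epsilon$ and $k\ge8\Lambda L_T\log(n_B/\xi)/\epsilon$, then $J(\theta_2,q_2)\ge J(\theta_1,q_1)$ with probability at least $1-\xi$.*

Part (ii) needs no correction, model or coverage. Its hypothesis says that the return is a proper scoring rule for the belief (Gneiting & Raftery, 2007).

### 6.2 What Does The Shift Cost If No Optimal Encoder Exists?

Theorem 4.7 allows any reference encoder. Taking the old one removes $q^*$ from the statement.

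**Corollary 6.2.** *Let Assumptions 4.1, 4.6 and 4.8 hold. Suppose $\|q_2-q_1\|\le\beta$ with $\beta>0$, and take $\lambda=\Lambda\sqrt{D/k}/(2\beta)$. With probability at least $1-\xi$,*

$$
J(\theta_2,q^\lambda)-J(\theta_1,q_1)\ge\big[J(\theta_2,q_1)-J(\theta_1,q_1)\big]-2\Lambda\beta\sqrt{D/k}.
$$

A gain $\epsilon$ under the current encoder therefore pays for a proposed shift of $\frac{\epsilon}{2\Lambda}\sqrt{k/D}$. This allowance grows with the data, whereas (S1) caps the shift at $\epsilon/\Lambda$ for every $k$.

## 7 Conclusion & Limitation

A proximal correction turns the cost of an encoder update into a product of two estimation errors. This reduces the sample size for monotonic improvement from order $\epsilon^{-2}$ to order $\epsilon^{-1}$, with no bound on the shift, and the resulting formula (1) is minimax optimal.

The results have several limits. The general fast rate uses all-policy coverage, finite realizable classes, and a search (2) that may be nonconcave. The lower bound treats $A$ as given, so it does not show that Lemma 4.3 has the best dependence on $|Z|$. The guarantees concern the task distribution that generates the samples. As in Theorem 3.2, the policy gain is an input, and the shift may still affect how large a gain an optimizer finds. We report no experiments.

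## 8 Appendix

Throughout, $R=R_{\max}$.

### 8.1 Useful Lemmas

Up to its constant, the first lemma follows from Lemma D.2 of Foster et al. (2024). We include a direct proof.

**Lemma 8.1 (Distance between trajectory laws).** *Let $\mathbb P$ and $\mathbb P'$ be laws of $(X_1,\dots,X_n)$ generated by history-dependent kernels $p_t$ and $p'_t$. Let $S=\mathbb E_{\mathbb P}\sum_th^2(p_t,p'_t)$. Then $\mathrm{TV}(\mathbb P,\mathbb P')\le3\sqrt S$.*

*Proof.* We may assume $S\le1/9$. Fix a function $F$ of the sequence with values in $[0,1]$. Let $M_t\in[0,1]$ be its expectation when $X_1,\dots,X_t$ is continued with the kernels $p'$. Then $M_0=\mathbb E_{\mathbb P'}F$ and $M_n=F$.

All expectations below are under $\mathbb P$. Put $\Delta_t=M_t-M_{t-1}$, $e_t=\mathbb E[\Delta_t\mid X_{<t}]$ and $h_t=h(p_t,p'_t)$. Since $\Delta_t$ has mean zero under $p'_t$, we have $e_t=\int\Delta_t\,(p_t-p'_t)$. The identity

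$$
p-p'=2\sqrt p\,(\sqrt p-\sqrt{p'})-(\sqrt p-\sqrt{p'})^2
$$

and $|\Delta_t|\le1$ give $|e_t|\le2h_t\,\mathbb E[\Delta_t^2\mid X_{<t}]^{1/2}+h_t^2$. With $E=\sum_t\mathbb E|e_t|$ and $Q=\sum_t\mathbb E\Delta_t^2$, Cauchy–Schwarz yields $E\le2\sqrt{SQ}+S$.

Telescoping $(M_t-\frac12)^2$ gives

$$
Q=\mathbb E(M_n-\tfrac12)^2-(M_0-\tfrac12)^2-2\sum_t\mathbb E\big[(M_{t-1}-\tfrac12)e_t\big]\le\tfrac14+E .
$$

Hence $y=\sqrt{1/4+E}$ satisfies $(y-\sqrt S)^2\le\frac14+2S$. It follows that

$$
E\le3S+\sqrt{S(1+8S)}\le3\sqrt S .
$$

Finally, $|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb P'}F|\le E$. ∎

**Lemma 8.2 (Simulation of return differences).** *Let $\pi,\pi'$ be stationary policies with $\sup_s\mathrm{TV}(\pi(\cdot\mid s),\pi'(\cdot\mid s))\le\delta$, and put $B=\min\{2RH^2\delta,\Gamma\}$.*

*(i) In any MDP with rewards in $[-R,R]$, $\ |V^\pi-V^{\pi'}|\le B$.*

*(ii) Under Assumption 4.6, $\ \big|(V_m^\pi-V_m^{\pi'})-(\hat V_m^\pi-\hat V_m^{\pi'})\big|\le6\sqrt{2HC}\,h_mB$.*

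*Proof.* We may assume $\delta>0$. Let $\delta_s$ be the TV distance at $s$. Using the positive and negative parts of $\pi-\pi'$, define the policies

$$
\pi^\pm(\cdot\mid s)=\frac{(\pi-\pi')_\pm(\cdot\mid s)}{\delta}+\Big(1-\frac{\delta_s}{\delta}\Big)\pi(\cdot\mid s).
$$

Then $\pi-\pi'=\delta(\pi^+-\pi^-)$. Let $\chi_t^\pm$ follow $\pi$ before time $t$, $\pi^\pm$ at time $t$, and $\pi'$ afterwards.

The expectation of $r_j$ is linear in the action kernel used at each time $t\le j$. Replacing $\pi'$ by $\pi$ one time step at a time therefore gives, in every MDP,

$$
V^\pi-V^{\pi'}=\delta\sum_{j\ge0}\gamma^j\sum_{t=0}^j\big(\mathbb E^{\chi_t^+}r_j-\mathbb E^{\chi_t^-}r_j\big).\tag{4}
$$

Part (i) follows from $\sum_j(j+1)\gamma^j=H^2$ and $|V|\le RH$.

For (ii), run any Markov policy $\chi$ in $P_m$ and in $\hat P_m$ up to the reward $r_j$. Only the $j+1$ environment kernels differ. By coverage, Lemma 8.1 applies with $S\le(j+1)Ch_m^2$, so

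$$
|\mathbb E^\chi r_j-\hat{\mathbb E}^\chi r_j|\le6R\sqrt{(j+1)C}\,h_m .\tag{5}
$$

The policies $\chi_t^\pm$ do not depend on the MDP. Subtracting the two instances of (4) and using (5) bounds the left side of (ii) by

$$
12R\delta\sqrt C\,h_m\sum_j(j+1)^{3/2}\gamma^j\le12\sqrt2\,R\delta\sqrt C\,h_mH^{5/2}=6\sqrt{2HC}\,h_m\cdot2RH^2\delta .
$$

Here we used Cauchy–Schwarz and $\sum_j(j+1)^2\gamma^j\le2H^3$.

Alternatively, apply (5) directly to $\pi$ and to $\pi'$. Since $\sum_j\sqrt{j+1}\,\gamma^j\le H^{3/2}$, the left side of (ii) is also at most $12R\sqrt C\,h_mH^{3/2}=6\sqrt{HC}\,h_m\Gamma$. ∎

The last lemma is classical (see van de Geer, 2000).

**Lemma 8.3 (Maximum likelihood).** *Let $(w_i,y_i)_{i\le k}$ be i.i.d., with conditional law $p(y\mid w)$ in a class of at most $n$ kernels. With probability at least $1-\xi$, every maximizer $\hat p$ of the conditional likelihood over the class satisfies $\mathbb E_wh^2(p,\hat p)\le2\log(n/\xi)/k$.*

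*Proof.* For a fixed $p'$ we have $\mathbb E\sqrt{p'(y\mid w)/p(y\mid w)}=1-\frac12\mathbb E_wh^2(p,p')$. By Markov's inequality, the likelihood of $p'$ reaches that of $p$ with probability at most $\exp(-\frac k2\mathbb E_wh^2(p,p'))$. Take a union bound over the kernels that violate the claimed inequality. ∎

### 8.2 Missing Proofs

**Proof of Lemma 4.3.** Let $N_Z=2^{|Z|}-2$ and $U_x=\frac k2|\tilde q(x)-q^*(x)|^2$. The inequality of Weissman et al. (2003) states that $\Pr(U_x\ge t)\le N_Ze^{-t}$ for each $x$ and $t>0$.

With $a=\log(N_Z/\xi)$, integration gives $\mathbb E(U_x-a)_+\le\xi$. Jensen's inequality and Fubini's theorem then give $\mathbb E(\mathbb E_xU_x-a)_+\le\xi$. By Markov's inequality, $\mathbb E_xU_x\le a+1$ with probability at least $1-\xi$. On this event,

$$
\|q_2-q^*\|\le\|q_2-\tilde q\|+\|\tilde q-q^*\|\le\sqrt{\alpha/k}+\sqrt{2(a+1)/k}=\sqrt{A/k}.\qquad∎
$$

**Proof of Corollary 4.4.** Lemma 8.2(i) with $\delta=L_z|u-u'|$ gives $|V_m(\theta,u)-V_m(\theta,u')|\le\Lambda|u-u'|$. Hence $J(\theta_2,q_2)\ge J^*(\theta_2)-\Lambda\|q_2-q^*\|$. Assumption 3.1 gives $J(\theta_1,q_1)\le J^*(\theta_1)$. Subtract the two. ∎

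**Proof of Theorem 4.7.** Fix $x$ and drop $\theta_2$ from the notation. Let

$$
f(u)=\sum_mb(m\mid x)V_m(u),\qquad\hat f(u)=\sum_m\hat b(m\mid x)\hat V_m(u).
$$

Their difference is

$$
e:=f-\hat f=\sum_m(b-\hat b)(m\mid x)\,\hat V_m+\sum_mb(m\mid x)\,(V_m-\hat V_m).
$$

Apply Lemma 8.2(i) to the first sum and Lemma 8.2(ii) to the second. For all $u,u'$ this gives

$$
|e(u)-e(u')|\le\tau_x\min\{\Lambda|u-u'|,\Gamma\},\tag{6}
$$

where

$$
\tau_x=\|b(\cdot\mid x)-\hat b(\cdot\mid x)\|_1+6\sqrt{2HC}\sum_mb(m\mid x)h_m .
$$

The inequalities of Minkowski and Jensen give $\mathbb E_x\tau_x^2\le\tau^2$.

Write $u^\circ=q^\circ(x)$ and $u=q^\lambda(x)$, and let $d_\circ=|u^\circ-q_2(x)|$ and $d=|u-q_2(x)|$. Since $u$ solves (2),

$$
\hat f(u^\circ)-\hat f(u)\le\lambda d_\circ^2-\lambda d^2 .
$$

For $\lambda>0$, inequality (6) and the triangle inequality now give

$$
f(u^\circ)-f(u)\le\lambda d_\circ^2-\lambda d^2+\Lambda\tau_x(d_\circ+d)\le\lambda d_\circ^2+\Lambda\tau_xd_\circ+\frac{\Lambda^2\tau_x^2}{4\lambda},
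$$

where the last step maximizes over $d$. Averaging over $x$ and applying Cauchy–Schwarz proves (3).

For $\lambda=0$ we have $\hat f(u^\circ)\le\hat f(u)$. Then (6) gives $f(u^\circ)-f(u)\le\Gamma\tau_x$, and we average over $x$. ∎

**Proof of Theorem 4.9.** By Assumption 3.1,

$$
J(\theta_2,q^\lambda)-J(\theta_1,q_1)\ge\epsilon^*_{12}-\big[J^*(\theta_2)-J(\theta_2,q^\lambda)\big].
$$

It suffices to bound the bracket by $\epsilon$ on an event that does not depend on $\theta_1$, $\theta_2$ or $q_1$.

Let $\mathcal E_1$ be the event $\|q_2-q^*\|^2\le A/k$ of Assumption 4.2. Under Assumption 4.8, apply Lemma 8.3 to each head with failure probability $\xi/2$. This gives an event $\mathcal E_2$ of probability at least $1-\xi$ on which

$$
\mathbb E_x\|b-\hat b\|_1^2\le\frac{8\log(2n_B/\xi)}k,\qquad\mathbb E_mh_m^2\le\frac{2\log(2n_P/\xi)}k .
$$

On $\mathcal E_2$ we therefore have $\tau^2\le D/k$.

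(a) On $\mathcal E_1$ the bracket is at most $\Lambda\sqrt{A/k}\le\epsilon$, as in Corollary 4.4.

(b) On $\mathcal E_1\cap\mathcal E_2$, inequality (3) with $q^\circ=q^*$ bounds the bracket by

$$
\frac1k\Big(\lambda A+\Lambda\sqrt{AD}+\frac{\Lambda^2D}{4\lambda}\Big)=\frac{2\Lambda\sqrt{AD}}k\le\epsilon .
$$

(c) On $\mathcal E_2$, Theorem 4.7 bounds the bracket by $\Gamma\sqrt{D/k}\le\epsilon$. ∎

**Proof of Theorem 5.1.** We use the methods of Assouad and Le Cam, with two standard facts (Tsybakov, 2009, Chapter 2). First, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Second, $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $E$.

*Step 1: the policy $\theta_2$.* Let $\mathcal U$ be the simplex on two points. The difference of the two coordinates identifies it isometrically with $[-1,1]$. Set

$$
\eta=\min\Big\{\sqrt{A/k},\ \frac1{2L_zH}\Big\}\le\frac12,\qquad p=2L_z\eta\le1-\gamma ,
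$$

and let $\psi(u)$ be $u/\eta$ clipped to $[-1,1]$. The policy $\theta_2$ waits with probability $1-p$ and plays $\pm$ with probability $p(1\pm\psi(u))/2$. Its Lipschitz constant in TV is $p/(2\eta)=L_z$.

In $\mathsf M_\omega$ the value of $y_\pm$ is $RH/(1+\gamma\mp\gamma\omega)=\bar W(\omega)\pm w(\omega)$, where

$$
\bar W(\omega)=\frac{RH(1+\gamma)}{(1+\gamma)^2-\gamma^2\omega^2},\qquad w(\omega)=\frac{RH\gamma\omega}{(1+\gamma)^2-\gamma^2\omega^2}.
$$

The function $\bar W$ is even and $w$ is odd. For $\omega\in[0,1]$ and $\gamma\ge\frac12$ we have $\frac29RH\omega\le w(\omega)\le\gamma\bar W(\omega)$. The return of $\theta_2$ is

$$
G(p)\big(\bar W(\omega)+\psi(u)w(\omega)\big),\qquad G(p)=\frac{\gamma p}{1-\gamma+\gamma p}.
$$

Since $p\le1-\gamma$, we have $pH/3\le G(p)\le\gamma/(1+\gamma)$.

*Step 2: two families.* Let $d\ge1$ and $\zeta\in(0,\frac12]$ be parameters, to be chosen in Step 4. Problems are indexed by $\sigma\in\{\pm1\}^d$, and the context $i$ is uniform on $\{1,\dots,d\}$.

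- **Family I.** Given $i$, the task is $(i,\omega)$ with probability $(1+\omega\sigma_i\zeta)/2$ for $\omega=\pm1$, and its MDP is $\mathsf M_\omega$. The classes consist of $2^d$ classifiers and one model. Put $N=1$ and $n=n_B$.
- **Family II.** The task is $i$, and its MDP is $\mathsf M_{\sigma_i\zeta}$. The classes consist of one classifier and $2^d$ models. Put $N=HC$ and $n=n_P$.

Assumption 4.8 holds whenever $2^d\le n$. The data distribution gives mass $1/C$ to each of the nine state-action pairs outside $\bot$, and splits the rest equally among the other three. Since $C\ge12$, every pair has mass at least $1/C$. Hence Assumption 4.6 holds.

In both families, the return of $\theta_2$ given context $i$ is $G(p)(W+g\sigma_i\psi(u))$. Here $(W,g)=(\bar W(1),\zeta w(1))$ in Family I and $(W,g)=(\bar W(\zeta),w(\zeta))$ in Family II. In either case $\frac29RH\zeta\le g\le\gamma W$. Since $RH^2p=\Lambda\eta$,

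$$
G(p)\,g\ge\tfrac2{27}\Lambda\eta\zeta.\tag{7}
$$

Take $q^*(i)=\sigma_i\eta$ and $q_1=q_2=0$. Then $q^*$ is optimal for $\theta_2$. Also $\|q_2-q^*\|=\eta\le\sqrt{A/k}$, so Assumption 4.2 holds.

*Step 3: information in the samples.* We use the bound $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(a'))\le(a-a')^2/(a'(1-a'))$. Flip one coordinate $\sigma_i$.

In Family I, only the law of the label at context $i$ changes. The divergence per sample is at most $16\zeta^2/(3d)$.

In Family II, only the transitions from $y_\pm$ in task $i$ change, and these are sampled with probability $6/(dC)$. The two leak probabilities differ by $2\zeta/H$ and lie in $[1/(2H),3/4]$. The divergence per sample is at most $\frac6{dC}\cdot\frac{32\zeta^2}H$.

In both families, the laws of the $k$ samples therefore satisfy

$$
\mathrm{KL}\le\frac{192\,k\zeta^2}{dN}.\tag{8}
$$

*Step 4: parameters.* For each family consider two options:

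$$
(d,K)=\big(\lfloor\log_2n\rfloor,\tfrac12\big)\qquad\text{or}\qquad(d,K)=\big(1,\tfrac15\log(1/\xi)\big).
$$

Among the four combinations, choose one that maximizes $dNK$. In the first option $\log(2n)\le5dK$, and in the second $\log(1/\xi)=5dK$. The chosen combination thus satisfies

$$
D\le304\max\{\log(2n_B/\xi),\,HC\log(2n_P/\xi)\}\le3040\,dNK .
$$

Set $\zeta=\min\{\frac12,\sqrt{dNK/(192k)}\}$. Then (8) gives $\mathrm{KL}\le K$. Moreover, $\zeta\ge c_1\min\{1,\sqrt{D/k}\}$ with $c_1=(192\cdot3040)^{-1/2}$.

Since $\Lambda\eta=\min\{\Lambda\sqrt{A/k},\Gamma/2\}$, inequality (7) gives

$$
\frac{G(p)g}4\ge\frac{c_1}{108}\min\Big\{\Lambda\sqrt{A/k},\ \frac{\Lambda\sqrt{AD}}k,\ \Gamma\sqrt{D/k},\ \Gamma\Big\}.
$$

For $c\le1/4$, the conditions $k\le ck^*(\epsilon)$ and $\epsilon\le c\Gamma$ make each of the four terms at least $\epsilon/\sqrt c$. With $c=(c_1/108)^2$ we obtain

$$
\epsilon\le G(p)g/4.\tag{9}
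$$

*Step 5: the policy $\theta_1$.* This policy ignores the representation. It plays each exit with probability $p_1/2$ and otherwise waits. Its return $G(p_1)W$ takes every value in $[0,\gamma W]$ as $p_1$ ranges over $[0,1]$. By (9), $g\le\gamma W$ and $G(p)\le\gamma/(1+\gamma)$,

$$
\epsilon\le J^*(\theta_2)=G(p)(W+g)\le\gamma W .
$$

So we can choose $p_1$, independently of $\sigma$, such that $\epsilon^*_{12}=\epsilon$. Assumptions 3.1 and 4.1 now hold for the policy class $\{\theta_1,\theta_2\}$. For every encoder $q$,

$$
J(\theta_2,q)-J(\theta_1,q_1)=\epsilon-G(p)\,g\,Y,\qquad Y=\frac1d\sum_{i=1}^d\big(1-\sigma_i\psi(q(i))\big)\in[0,2].
$$

By (9), the return strictly decreases whenever $Y>1/4$.

*Step 6: testing.* In the first option, the sample laws of neighboring sign vectors are within $1/2$ in TV. For uniform $\sigma$ this gives $\mathbb E[\sigma_i\psi(q(i))]\le\frac12$ for each $i$, so $\mathbb EY\ge\frac12$. Since $Y\le2$,

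$$
\Pr(Y>\tfrac14)\ge\frac{1/2-1/4}{2-1/4}=\frac17>2\xi .
$$

The same bound then holds for some fixed $\sigma$.

In the second option, $d=1$. Apply the second standard fact to the event $\psi(q(1))\le0$. For one of the two signs,

$$
\Pr(Y\ge1)\ge\tfrac14e^{-K}=\tfrac14\xi^{1/5}>2\xi ,
$$

where the last inequality uses $\xi\le1/16$. ∎

**Proof of Corollary 6.1.** By Lemma 8.3, $\mathbb E_x\|b-\hat b\|_1^2\le8\log(n_B/\xi)/k$ with probability at least $1-\xi$. Part (i) follows because $T$ is Lipschitz.

For (ii), fix $x$ and put $v_m=V_m(\theta_2,q^*(x))-V_m(\theta_2,q_2(x))$. Lemma 8.2(i) gives $|v_m|\le\Lambda L_T\|b-\hat b\|_1$. The hypothesis on $T$ gives $\sum_m\hat b(m\mid x)v_m\le0$. Hence

$$
\sum_mb(m\mid x)v_m\le\sum_m(b-\hat b)(m\mid x)\,v_m\le\Lambda L_T\|b-\hat b\|_1^2 .
$$

Averaging over $x$ gives $J^*(\theta_2)-J(\theta_2,q_2)\le\epsilon$. Assumption 3.1 completes the proof. ∎

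**Proof of Corollary 6.2.** On the event $\mathcal E_2$ from the proof of Theorem 4.9, apply (3) with $q^\circ=q_1$, $\rho\le\beta$ and $\tau\le\sqrt{D/k}$. For the stated $\lambda$, the right side is at most $2\Lambda\beta\sqrt{D/k}$. ∎

### 8.3 Justification Of Assumptions

**Assumption 3.1** is used only through the inequality $J(\theta_1,q_1)\le J^*(\theta_1)$. Without it, Theorem 4.9 holds for an arbitrary reference encoder $q^*$, with $\epsilon^*_{12}$ replaced by $J(\theta_2,q^*)-J(\theta_1,q_1)$.

**Assumption 4.2** is weaker than (S2) and (S3), by Lemma 4.3. For $\alpha\ge8$, the hard problems with $A=\alpha/4$ can also be made to satisfy (S2) and (S3) exactly, as follows.

Let $\bar u$ be the mean of $k$ i.i.d. signs with expectation $\eta$, drawn independently of the data. Then $\tilde q(i)=\sigma_i\bar u$ is the empirical law of $k$ draws from $q^*(i)$. By Chebyshev's inequality, the event $|\bar u-\eta|\le\frac12\sqrt{\alpha/k}$ has probability at least $1-4/\alpha\ge\frac12$. Set $q_2=0$ on this event and $q_2=\tilde q$ otherwise. Since $\eta\le\frac12\sqrt{\alpha/k}$, condition (S3) always holds. Conditionally on the event, the rule faces the problem of Theorem 5.1. Its overall failure probability therefore exceeds $\xi$ for some $\sigma$.

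**Assumptions 4.6 and 4.8** are the only hypotheses added to the earlier setting, and case (a) of Theorem 4.9 uses neither. Realizability serves only to prove $\tau^2\le D/k$. For misspecified or approximately fitted heads, Theorem 4.7 still applies with their actual error $\tau$.
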